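# Does Contrastive Learning Survive Interpolation? On Benign, Tempered and Catastrophic Overfitting Without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized model can minimize a contrastive loss by memorizing which views belong together. In regression, it is well understood when the minimum norm interpolator still generalizes. In contrastive learning (CL), minimum norm solutions are known in closed form, but their downstream performance has remained open. We determine it for the spectral contrastive loss in two standard settings. For Gaussian features with a general spectrum, we derive the exact asymptotic accuracy of a linear probe. Overfitting is benign precisely when it is benign for regression. However, the spectra on which regression is tempered give a phase transition: every feature whose correlation across views lies below an explicit threshold is lost entirely. For Sobolev kernels in fixed dimension, including the Laplace and deep ReLU neural tangent kernels, we prove that every feature is lost, for any embedding dimension sublinear in the sample size. Thus the Gaussian model does not predict how these kernels behave in CL.

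## 1. Introduction

Contrastive learning trains an encoder to give the same embedding to augmented views of an example, while keeping the embeddings of different examples spread out. A large enough model can meet both demands exactly on the training set, whether or not the views share any information. The loss then has many global minimizers, some of them useless downstream (Saunshi et al., 2022). The canonical choice among them is the *minimum norm* minimizer, which vanishing weight decay selects.

For regression, the corresponding estimator is well understood. Depending on the spectrum of the features, its overfitting is *benign*, *tempered* or *catastrophic* (Bartlett et al., 2020; Hastie et al., 2022; Mallinar et al., 2022). We know of no such theory for CL. Kiani et al. (2022) and Simon et al. (2023) express minimum norm solutions of joint-embedding losses through the training Gram matrix, and the latter leave downstream generalization as an open direction. The guarantees of Cabannes et al. (2023) use explicit regularization. This leaves a basic question:

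*When does an encoder that interpolates its training views generalize?*

The theory of regression does not apply directly. An encoder chooses its own targets, so it can choose those that the sampling noise makes cheapest to fit. We answer the question for the spectral contrastive loss. Table 1 lists the findings.

**Table 1.** Main findings. $R^2$ is the fraction of a feature's variance recovered by the best linear probe, and $\rho$ is the feature's correlation across views.

| Features | Finding | Result | Overfitting |
|---|---|---|---|
| Gaussian, general spectrum | exact formula for $R^2$ | Thm 4.1 | any of the three |
| Gaussian, regression benign | $R^2\to1$, and only in this case | Cor 4.2 | benign |
| Gaussian, power law, $\rho>\rho_c$ | limit of $R^2$ in $(0,1)$ | Cor 4.3 | tempered |
| Gaussian, power law, $\rho\le\rho_c$ | $R^2\to0$ | Cor 4.3 | catastrophic |
| Sobolev kernel, fixed dimension | $R^2\to0$ for every feature | Thm 5.2 | catastrophic |

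**An Exact Formula for Gaussian Features.** The accuracy for a feature depends on three numbers: its correlation across views, the number of views, and the noise amplification of minimum norm regression at a specific sample size. The data and augmentation covariances need not commute.

**A Threshold That More Examples Cannot Move.** With eigenvalues $j^{-2}$ and two views, a feature is partly learned if $\rho>\sqrt2-1$ and is lost otherwise. More views per example lower this threshold.

**Failure of Sobolev Kernels.** In fixed dimension, it is cheaper to memorize a few unusually isolated examples than to align any feature on all examples. The resulting encoder is asymptotically uncorrelated with every centered target.

## 2. Related Work

**Theory of CL.** HaoChen et al. (2021) introduced the spectral contrastive loss and related its population minimizers to the augmentation graph. Saunshi et al. (2022) and HaoChen & Ma (2023) give guarantees for restricted function classes, and Cabannes et al. (2023) do so for regularized kernel models. Esser et al. (2025) survey the area. In our setting, nothing prevents a perfect fit.

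**Minimum Norm Solutions in CL.** Kiani et al. (2022) solve related losses in the kernel regime. Simon et al. (2023) solve a simplified Barlow Twins loss. That loss does not force views to agree, so its solution differs from the one studied here. Xue et al. (2023) show that, among the degenerate minimizers of the spectral loss, the minimum norm one keeps the invariant directions of largest variance. Lemma A.1 is a general form of this principle. Their analysis of it uses exactly invariant features and orthogonal noise vectors. We treat imperfectly invariant features and general spectra, where alignment itself requires overfitting.

**Interpolation in Regression.** Hastie et al. (2022) and Cheng & Montanari (2024) give exact risk formulas. Mallinar et al. (2022) use the Gaussian formula to classify power laws as tempered. Rakhlin & Zhai (2019) and Buchholz (2022) prove that Laplace and Sobolev interpolation is inconsistent in fixed dimension. We borrow their use of bump functions, and prove a complete loss of signal in CL.

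**Canonical Correlation Analysis (CCA).** Regularized kernel CCA is consistent (Fukumizu et al., 2007). Sample CCA has a transition of the type found by Baik et al. (2005) when the sample size exceeds the dimension by a constant factor (Bao et al., 2019; Pu et al., 2026). There, sample correlations rank the directions. Here, all the competing directions have sample correlation one, and the norm ranks them.

## 3. Problem Formulation

### 3.1. Loss Function

We observe $n$ independent examples, each with $m\ge2$ views $x_{i1},\dots,x_{im}$. The encoder $f=(f_1,\dots,f_p)$ has coordinates in a Hilbert space $\mathcal H$ of functions. The spectral contrastive loss is

$$\mathcal L(f)=-2\,\hat{\mathbb E}_{i,\,j\ne j'}\big[f(x_{ij})^\top f(x_{ij'})\big]+\hat{\mathbb E}_{x,x^-}\big[(f(x)^\top f(x^-))^2\big],$$

where $x,x^-$ are drawn independently from the training views. Let $\hat f$ be any global minimizer with the smallest $\sum_k\|f_k\|_{\mathcal H}^2$. For a target $\phi$ with mean zero and variance one, the accuracy of the best linear probe on a fresh view $x$ is

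$$R^2(\phi)=1-\min_{b\in\mathbb R^p}\mathbb E_x\big(\phi(x)-b^\top\hat f(x)\big)^2 .$$

We call overfitting benign if $R^2\to1$, tempered if the limit lies in $(0,1)$, and catastrophic if $R^2\to0$.

### 3.2. Data Distribution and Linear Model

In Section 4, $\mathcal H$ consists of the maps $x\mapsto w^\top x$ on $\mathbb R^d$, with norm $\|w\|$. The views are

$$x_{ij}=\bar x_i+\zeta_{ij},\qquad \bar x_i\sim\mathcal N(0,\Sigma_+),\quad \zeta_{ij}\sim\mathcal N(0,\Sigma-\Sigma_+),$$

with all terms independent and $\Sigma\succ0$. Let $\rho_1\ge\rho_2\ge\cdots\ge0$ be the eigenvalues of $\Sigma^{-1/2}\Sigma_+\Sigma^{-1/2}$, with orthonormal eigenvectors $v_k$. The *feature* $\phi_k(x)=v_k^\top\Sigma^{-1/2}x$ has unit variance and correlation $\rho_k$ across views. The population minimizer of the loss spans $\phi_1,\dots,\phi_p$.

**Effective Dimensions.** For $t>0$, define

$$F_j(t)=\frac1n\operatorname{tr}\Big[\big(\Sigma(\Sigma+tI)^{-1}\big)^j\Big],\qquad E(t)=\frac{F_2(t)}{F_1(t)-F_2(t)}.$$

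$E(t)$ is the standard Gaussian formula for the variance of minimum norm regression with $nF_1(t)$ samples and unit label noise. Let $\kappa$ solve $F_1(\kappa)=m-1$. The dimension and both covariances may depend on $n$, and $c,C$ denote positive constants.

**Assumption 3.1 (Overparameterization).** $m$ and $p$ are fixed, $d\ge mn$, and $\log d=o(n)$.

**Assumption 3.2 (Few shared features).** $\rho_1\le1-c$, $\rho_p-\rho_{p+1}\ge c$, and $\rho_{k_n}\to0$ for some $k_n=o(n)$.

**Assumption 3.3 (Learnable features).** $\kappa\,v_k^\top(\Sigma+\kappa I)^{-1}v_k\to0$ for each $k\le p$.

**Assumption 3.4 (Regression is not catastrophic).** $E(\kappa)\le C$.

The quantity in Assumption 3.3 equals $\min_w\{\mathbb E(\phi_k(x)-w^\top x)^2+\kappa\|w\|^2\}$. The assumption says that the features are cheap to represent, so that any failure is due to overfitting.

**A Concrete Example.** Take $\Sigma=\operatorname{diag}(j^{-\alpha})$ and $\Sigma_+=\operatorname{diag}(\rho_jj^{-\alpha})$, with $\alpha>1$, $d=n^2$, and any fixed sequence $1>\rho_1>\rho_2>\cdots\to0$. All four assumptions hold.

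## 4. Interpolation Erases the Features Below a Sharp Threshold

### 4.1. How Much of Each Feature Is Learned?

**Theorem 4.1 (Exact downstream accuracy).** *Suppose Assumptions 3.1–3.4 hold. For $k\le p$, define $t_k$, $\chi_k$ and $R_k^2$ by*

$$F_1(t_k)=\frac{m(m-1)\rho_k}{1+(m-1)\rho_k},\qquad \chi_k=\frac{E(t_k)\,(1-\rho_k)}{\rho_k\,(1+(m-1)\rho_k)},\qquad R_k^2=\frac{(1-\chi_k)_+}{1+(m-1)\rho_k\chi_k}.$$

*Then for every unit vector $a\in\mathbb R^p$,*

$$R^2\Big(\sum_{k\le p}a_k\phi_k\Big)-\sum_{k\le p}a_k^2R_k^2\;\longrightarrow\;0\quad\text{in probability.}$$

We prove the theorem in Appendices A–D. The minimum norm problem is not convex, so Gaussian comparison bounds it from one side only. We use comparison to produce a family of quadratic forms that are asymptotically nonnegative on all encoders aligning the training views. We then construct approximate null vectors of these forms. When $\chi_k<1$, one of them is a coordinate of $\hat f$, up to rotation, scaling and a vanishing error. When $\chi_k\ge1$, a direction made of noise is at least as cheap and takes the feature's place.

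### 4.2. When Is Overfitting Benign?

**Corollary 4.2 (Benign CL $\Leftrightarrow$ benign regression).** *Under Assumptions 3.1–3.4, let $t_0$ solve $F_1(t_0)=1$. For each $k\le p$, $R^2(\phi_k)\to1$ in probability if and only if $E(t_0)\to0$.*

The condition says that the variance formula for minimum norm regression with $n$ samples tends to zero. Under these assumptions, it does not involve the augmentations.

### 4.3. Power Laws Have a Phase Transition

**Corollary 4.3 (Tempered or catastrophic).** *Suppose Assumptions 3.1–3.3 hold, $\Sigma$ has eigenvalues $j^{-\alpha}$ with $\alpha>1$, and $d/n\to\infty$. If $k\le p$ and $\rho_k\to\rho$, then in probability*

$$R^2(\phi_k)\to\frac{\big((m-1)\rho^2+\alpha\rho-(\alpha-1)\big)_+}{\rho\,\big[1+(m-1)\rho+(m-1)(\alpha-1)(1-\rho)\big]}.$$

*The limit is positive exactly when*

$$\rho>\rho_c=\frac{2(\alpha-1)}{\alpha+\sqrt{\alpha^2+4(m-1)(\alpha-1)}}.$$

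For $\alpha=m=2$, the limit is $(\rho^2+2\rho-1)_+/(2\rho)$. It equals $0.775$ at $\rho=0.8$, $0.25$ at $\rho=0.5$, and zero at $\rho=0.4$.

**More Views Help, but Do Not Restore Consistency.** A feature is learned exactly when $m-1>(\alpha-1-\alpha\rho)/\rho^2$. A weak feature therefore needs about $(\alpha-1)/\rho^2$ views per example, even as $n\to\infty$. Letting $m\to\infty$ in the formula gives $\rho/(\rho+(\alpha-1)(1-\rho))$, which is still below one.

## 5. Sobolev Kernels in Fixed Dimension Lose Every Feature

We now drop the Gaussian model. The views lie on the sphere $\mathbb S^d$ with $d$ fixed, and the norm of $\mathcal H$ is equivalent to that of the Sobolev space $H^s(\mathbb S^d)$, with $s>d/2$. The case $s=(d+1)/2$ covers the Laplace kernel and deep ReLU neural tangent kernels (Chen & Xu, 2021; Bietti & Bach, 2021).

**Assumption 5.1 (Overlapping augmentations).** The views $(x_1,\dots,x_m)$ of an example have a fixed exchangeable law. The pair $(x_1,x_2)$ has a bounded density, and the marginal $\mu$ has a density bounded away from zero. For some $\rho<1$, every $g\in L^2(\mu)$ with mean zero satisfies $\mathbb E\,g(x_1)g(x_2)\le\rho\,\mathbb E\,g(x_1)^2$.

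**Theorem 5.2 (Catastrophic overfitting).** *Suppose Assumption 5.1 holds and $p=o(n)$. For every fixed $\phi\in L^2(\mu)$ with mean zero and variance one, $R^2(\phi)\to0$ in probability.*

The proof is in Appendix E. A small fraction of examples have all their views in unusually large gaps of the sample. Wide bumps on these examples minimize the loss, which caps the norm of $\hat f$. Under that cap, a function can align all $n$ examples only if it is nearly constant on most of the sphere. Rare regions play the same role in the Lifshitz tails of random operators.

**Gaussian Features Give the Wrong Prediction.** Take uniform data, heat-kernel augmentations and the Laplace kernel. Both covariances are diagonal in the spherical harmonics, and the kernel eigenvalues are of order $j^{-(d+1)/d}$. With little augmentation noise, the linear harmonics have correlation close to one. For Gaussian features with the covariances of the first $n^2$ nonconstant harmonics, Theorem 4.1 says that these harmonics are recovered almost perfectly. Theorem 5.2 says that the kernel itself recovers none of them.

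## 6. Discussion

**Other Losses.** The results depend only on the set of global minimizers. They therefore hold for any positive weighting of the two terms in (1) below, including the VICReg variant of Cabannes et al. (2023). Losses that normalize each embedding, such as InfoNCE, are not covered.

**Scope.** We study the minimum norm solution, and do not claim that unregularized gradient descent finds it. Assumption 3.4 excludes rapidly decaying spectra, on which regression is already catastrophic. Theorem 5.2 gives no rate. Since it relies on rare gaps, the failure may appear only at large sample sizes.

## 7. Conclusion

For Gaussian features, interpolation is harmless in CL on the same spectra as in regression. On power-law spectra, it erases every feature below an explicit correlation threshold and preserves an explicit fraction of the others. For Sobolev kernels in fixed dimension, it erases all features. Both failures arise because the encoder is free to choose the targets that it interpolates.

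## A. Preliminaries

### A.1. Minimizers of the Loss

Expanding the squares gives

$$\mathcal L(f)+p=\hat{\mathbb E}\|f(x_{ij})-f(x_{ij'})\|^2+\big\|\hat{\mathbb E}[ff^\top]-I\big\|_F^2.\tag{1}$$

Call a scalar function *aligned* if it is constant on the views of each training example. Let $\|\cdot\|_n$ be the empirical $L^2$ norm. In both of our settings, $\mathcal H$ can almost surely fit arbitrary values on the views. Hence the global minimizers are the $p$-tuples of aligned functions that are orthonormal for $\|\cdot\|_n$.

Let $T$ be the self-adjoint operator on the aligned subspace defined by $\langle f,Tf\rangle_{\mathcal H}=\|f\|_n^2$. Write $\Lambda_1\ge\dots\ge\Lambda_n$ for its nonzero eigenvalues, and $U$ for the span of the coordinates of $\hat f$.

**Lemma A.1.** *$U$ is spanned by eigenvectors of $T$ with eigenvalues $\Lambda_1,\dots,\Lambda_p$.*

*Proof.* A component in $\ker T$ raises the norm without changing the training values, so $U\perp\ker T$. The vectors $z_k=T^{1/2}\hat f_k$ are orthonormal and minimize $\sum_k\langle z_k,T^{-1}z_k\rangle_{\mathcal H}$. The equality case of Ky Fan's principle gives the claim. ∎

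Note that $R^2(\phi)$ is the squared norm of the population $L^2$ projection of $\phi$ onto $U$.

### A.2. Coordinates for the Gaussian Model

Rescale the data so that $\kappa=1$, and represent $w$ by $u=(v_k^\top\Sigma^{1/2}w)_{k\le d}$. Then the population $L^2$ norm is the Euclidean norm $\|u\|$, and $\phi_k$ is the basis vector $e_k$. Also $\|w\|^2=u^\top Ju=:\|u\|_J^2$, where $J$ is $\Sigma^{-1}$ in the basis $(v_k)$. Define

$$|u|^2=\|u\|^2+\|u\|_J^2,\qquad \Omega_t=(I+tJ)^{-1},\qquad A_k=1+(m-1)\rho_k,\qquad B_k=1-\rho_k.$$

Thus $\operatorname{tr}\Omega_t^j=nF_j(t)$.

Apply to the views of each example an orthogonal $m\times m$ matrix with constant first row, and divide by $\sqrt n$. The data become a matrix $X=\binom SD$ with independent centered Gaussian entries. The block $S$ has $n$ rows, with variance $A_k/n$ in column $k$. The block $D$ has $(m-1)n$ rows, with variance $B_k/n$. The aligned subspace is $\ker D$. After multiplying $T$ by $m$, we have $\langle u,Tu\rangle_J=\|Su\|^2$ there.

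Let $Z=\binom{Z_S}{Z_D}$ be $X$ with every entry rescaled to variance $1/n$. Write $u=y+r$, where the *head* $y$ holds the first $k_n$ coordinates and the *bulk* $r$ holds the rest. Let $J'$ be the compression of $J$ to the bulk. By interlacing,

$$\big|\operatorname{tr}(I+tJ')^{-1}-nF_1(t)\big|\le k_n.\tag{2}$$

Below, $o(1)$ tends to zero in probability, and $O(1)$ is bounded by a deterministic constant with probability tending to one. Both are uniform over the vectors being quantified, for fixed $t$.

### A.3. Scalar Functions

It suffices to prove Theorem 4.1 along a subsequence of any given subsequence. Since $F_1(1)=m-1$, the functions $F_1,F_2,F_3$ are analytic and locally uniformly bounded on $\operatorname{Re}t>0$. We may therefore assume that they converge locally uniformly with their derivatives, and that $\rho_1,\dots,\rho_{p+1}$ converge. We use the same symbols for the limits. Before and after the limit,

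$$tF_1'=-(F_1-F_2),\qquad t\,(F_2/F_1^2)'=2(F_1F_3-F_2^2)/F_1^3\ge0,\tag{3}$$

where the inequality is Cauchy–Schwarz. Termwise comparison shows that $(F_1-F_2)(t)$ is within a factor $\max(t,1/t)$ of its value at $1$. By Assumption 3.4 it is positive, so $F_1'<0$.

For $t>1$, define

$$\beta=m-1-F_1,\quad \gamma=\frac\beta{1+\beta},\quad \lambda=\frac{tF_1}\gamma,\quad \chi=\frac{E\beta(1+\beta)}{F_1},\quad c_k=\beta A_k-(m-1)B_k.$$

The function $c_k$ increases strictly in $t$ and in $\rho_k$. It vanishes exactly when $F_1(t)=m(m-1)\rho_k/A_k$, and at that point $\chi=E(1-\rho_k)/(\rho_kA_k)$. These are the expressions in Theorem 4.1. Direct calculation using (3) gives

$$\frac{\lambda'}{\lambda}=\frac{F_1'\,(1-\chi)}{\beta(1+\beta)},\qquad 1-\chi=(1+E)(1-\Gamma),\qquad \Gamma:=(m-1+\beta^2)\frac{F_2}{F_1^2}.\tag{4}$$

By (3), $\Gamma$ is nondecreasing, and $\Gamma(1+)<1$. Let $t_c=\sup\{t>1:\Gamma(t)<1\}$. On $(1,t_c)$, we have $\chi<1$ and $\lambda$ is strictly decreasing. If $t_c<\infty$, then $\chi(t_c)=1$.

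The indices $k\le p$ for which $c_k$ has a zero in $(1,t_c)$ form an initial segment $1,\dots,p_0$, possibly empty.

- For $k\le p_0$, the number $t_k$ of Theorem 4.1 converges to this zero, which we also call $t_k$. Hence $\chi_k\to\chi(t_k)<1$.
- If $t_c=\infty$, then $p_0=p$. Indeed, $\Gamma<1$ gives $F_2\le F_1^2/(m-1)$, so $-tF_1'\ge cF_1$ for $t\ge2$. Thus $F_1\to0$, and $c_k$ runs from $-(m-1)B_k<0$ to $m(m-1)\rho_k>0$.
- For $p_0<k\le p$, we have $c_k(t_c)\le0$, so $\liminf t_k\ge t_c$. Monotonicity at finite $n$ gives $\Gamma(t_k)\ge1-o(1)$. Whenever $\chi_k\le1$, the value $E(t_k)$ is bounded. So (4) gives $(1-\chi_k)_+\to0$, and $R_k^2\to0$.

### A.4. Gaussian Tools

Let $Y\in\mathbb R^{N\times d}$, $g\in\mathbb R^N$ and $h\in\mathbb R^d$ have independent $\mathcal N(0,1/n)$ entries, with $N\le mn$. We use Gordon's comparison theorem (Gordon, 1985; see Thrampoulidis et al., 2015) in the following form. For compact $\Theta$ and continuous $r_\theta$ and $\psi$,

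$$\Pr\Big(\min_{\theta\in\Theta}\max_{\|a\|=1}\big[a^\top Yr_\theta+\psi(\theta,a)\big]\le0\Big)\le2\Pr\Big(\min_{\theta\in\Theta}\max_{\|a\|=1}\big[\|r_\theta\|g^\top a+h^\top r_\theta+\psi(\theta,a)\big]\le0\Big).\tag{5}$$

We also use the Chevet–Gordon bounds. Let $M$ be deterministic, with $\|M\|=O(1)$ and $\|M\|_F^2=O(n)$. Except with probability $Ce^{-c_\varepsilon n}$, all unit vectors $a$ satisfy

$$\Big|\,\|M^\top Y^\top a\|-\|M\|_F/\sqrt n\,\Big|\le\|M\|\sqrt{N/n}+\varepsilon.\tag{6}$$

Finally, for square $M$ with $\|M\|=O(1)$, the Hanson–Wright inequality gives $|g^\top Mg-\operatorname{tr}M/n|\le\varepsilon$, with a failure probability of the same form.

## B. Properties of the Aligned Subspace

**Lemma B.1.**

*(a) For all $u=y+r$, we have $\|Xu\|+\|Zu\|=O(|u|)$ and $\|(X-Z)r\|=o(|u|)$.*

*(b) Restricted to the bulk, $Z_D$ and $D$ have right inverses of norm $O(1)$ from $\|\cdot\|$ to $|\cdot|$. In an eigenbasis of $J'$, the same holds for $Z_D$ with any one column deleted, uniformly over the column.*

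*Proof.* For (a), apply (6) to the blocks of $Z$. Take $M$ to be $\Omega_1^{1/2}$, multiplied on the left by the relevant diagonal matrix. For the second claim, this diagonal matrix vanishes on the head and has entries $\sqrt{A_j}-1$ or $\sqrt{B_j}-1$ on the bulk. Its norm tends to zero by Assumption 3.2.

For (b), apply (6) with $M=(I+J'/2)^{-1/2}$, using (2) and $F_1(1/2)>m-1$. Deleting a column changes $\|M\|_F^2$ by at most one, and $\log d=o(n)$ allows a union bound. The claim for $D$ follows from (a). ∎

In particular, we can *realign* any $u$: adding a bulk vector of $|\cdot|$-norm $O(\|Du\|)$ moves it into $\ker D$.

The next lemma is a two-block version of the uniform bounds that Koehler et al. (2021) derive from Gordon's theorem. For $t>1$, define

$$Q_t(u)=\gamma\big(\lambda\|u\|_J^2-\|Su\|^2\big)+\sum_{j\le k_n}c_jy_j^2,\qquad \sigma^2=\sum_{j\le k_n}A_jy_j^2+\|r\|^2.$$

**Lemma B.2.** *Fix $t>1$. Every $u\in\ker D$ satisfies $|u|=O(\|u\|_J)$ and*

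$$Q_t(u)\ge(1+\beta)\Big(\sigma-\frac{\|Su\|}{1+\beta}\Big)^2+\Big(\sqrt{F_1-F_2}\,\|r\|-\sqrt{tF_2}\,\|u\|_J\Big)^2-o(|u|^2).\tag{7}$$

*Both claims also hold for bulk vectors in $\ker Z_D$, with $Z_S$ in place of $S$.*

*Proof.* For $z=(z_S,z_D)\in\mathbb R^{mn}$, set

$$\tau^2=(m-1)\Big(\sum_{j\le k_n}B_jy_j^2+\|r\|^2\Big),\qquad \Delta(u,z)^2=(\|z_S\|-\sigma)^2+(\|z_D\|-\tau)^2,$$

$$b(u)=\sqrt{F_2}\,\|r\|+\sqrt{t(F_1-F_2)}\,\|u\|_J.$$

We first show that, for all $u$,

$$\Delta(u,Xy+Zr)\le b(u)+o(|u|).\tag{8}$$

Let $\Theta$ be the set of $(u,z)$ with $|u|=1$, $\|z\|\le C$ and $\Delta(u,z)\ge b(u)+\varepsilon$, where $C$ comes from Lemma B.1(a). Condition on the head columns and apply (5) with $\psi=a^\top(Xy-z)$. By symmetry of $h$, the probability that $z=Xy+Zr$ somewhere in $\Theta$ is at most twice the probability that, somewhere in $\Theta$,

$$\big\|z-Xy-\|r\|g\big\|\le h^\top r.\tag{9}$$

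The head columns together with $g$ are $o(n)$ independent Gaussian columns. So the two blocks of $Xy+\|r\|g$ have norms $\sigma+o(1)$ and $\tau+o(1)$, uniformly. The left side of (9) is therefore at least $\Delta(u,z)-o(1)$.

For the right side, write

$$h^\top r=(\Omega_th)^\top r+((I-\Omega_t)h)^\top u-((I-\Omega_t)h)^\top y.$$

We have $(I-\Omega_t)^2J^{-1}=t\Omega_t(I-\Omega_t)$. By Chebyshev's inequality, $\|\Omega_th\|^2\to F_2$ and $\|J^{-1/2}(I-\Omega_t)h\|^2\to t(F_1-F_2)$. The head of $(I-\Omega_t)h$ has expected squared norm at most $k_n/n$. Thus $h^\top r\le b(u)+o(1)$. So (9) fails throughout $\Theta$ with probability tending to one, which proves (8).

For $u\in\ker D$, (8) and Lemma B.1(a) give

$$(\|Su\|-\sigma)^2+\tau^2\le b(u)^2+o(|u|^2).$$

Inequality (7) follows by substituting three identities:

$$\tau^2=\beta\sigma^2+F_1\|r\|^2-\sum_jc_jy_j^2,$$

$$(\|Su\|-\sigma)^2+\beta\sigma^2=\gamma\|Su\|^2+(1+\beta)\Big(\sigma-\frac{\|Su\|}{1+\beta}\Big)^2,$$

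$$b(u)^2=F_1\big(\|r\|^2+t\|u\|_J^2\big)-\Big(\sqrt{F_1-F_2}\,\|r\|-\sqrt{tF_2}\,\|u\|_J\Big)^2.$$

Also, $\tau^2\le b(u)^2+o(|u|^2)$ gives $\beta\|r\|^2+(m-1)B_1\|y\|^2\le tF_1\|u\|_J^2+o(|u|^2)$. Hence $|u|=O(\|u\|_J)$. The statement for $Z$ follows in the same way from (8) with $y=0$. ∎

## C. Encoders That Attain the Bound

Let $\xi_k=Xe_k$, and write $Q_t(\cdot,\cdot)$ for the bilinear form of $Q_t$.

**Lemma C.1.** *Fix $t\in(1,t_c)$. There is a linear map $L_t$ from $\mathbb R^{mn}$ to the bulk, depending only on the bulk columns, with $|L_t\xi|=O(\|\xi\|)$. For each $k\le p$ there is $u_k(t)\in\ker D$ such that:*

*(i) $\|u_k(t)-e_k-L_t\xi_k\|=o(1)$ and $\|u_k(t)-L_t\xi_k\|_J=o(1)$;*

*(ii) $Q_t(u_k(t),u)=o(|u|)$ for all $u\in\ker D$;*

*(iii) $\displaystyle\|u_k(t)\|_J^2=\frac{\beta^2A_k+(m-1)B_k}{tF_1(1-\chi)}+o(1)$ and $\|L_t\xi_k\|^2=tE\,\|u_k(t)\|_J^2+o(1)$.*

*Proof.* **Step 1: a quadratic problem on the bulk.** Apply Lemma B.2 at some $t'\in(t,t_c)$. Since $\lambda(t')<\lambda=\lambda(t)$, with probability tending to one,

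$$\lambda\|r\|_J^2-\|Z_Sr\|^2\ge c|r|^2\qquad\text{for all bulk }r\in\ker Z_D.\tag{10}$$

By (10) and Lemma B.1, the problem

$$\Psi(\xi)=\min\big\{\lambda\|r\|_J^2-\|Z_Sr+\xi_S\|^2:\ r\text{ bulk},\ Z_Dr+\xi_D=0\big\}$$

has a unique minimizer $L_t\xi$. It is linear in $\xi$, with $|L_t\xi|=O(\|\xi\|)$ and $|\Psi(\xi)|=O(\|\xi\|^2)$.

Work in an eigenbasis of $J'$, with eigenvalues $J_j$. The bulk columns $z_j$ of $Z$ are still independent $\mathcal N(0,I/n)$. Let $K=\sum_jz_jz_j^\top/(\lambda J_j)$, and let $P$ project onto the $S$ block. The Lagrange conditions read $r_j=-z_j^\top a/(\lambda J_j)$ and $(K-P)a=\xi$. They are solvable for every $\xi$, so

$$\Psi(\xi)=\xi^\top G\xi,\qquad G=(K-P)^{-1},\qquad \|G\|=O(1).$$

Deleting column $j$ preserves (10). By Lemma B.1(b), the resulting matrices $G_j$ are uniformly $O(1)$. Minimizing the left side of (10) subject to $r_j=1$ gives

$$\lambda J_j+z_j^\top G_jz_j\ge c(1+J_j).\tag{11}$$

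**Step 2: the traces.** We use the leave-one-out method of Silverstein & Bai (1995). Let $\eta_S=\operatorname{tr}(PG)/n$, $\eta_D=\operatorname{tr}((I-P)G)/n$ and $\eta=\eta_S+\eta_D$. Each $G-G_j$ is bounded and has rank at most one. Hanson–Wright and a union bound give, uniformly in $j$,

$$z_j^\top PG_jz_j=\eta_S+o(1),\qquad z_j^\top(I-P)G_jz_j=\eta_D+o(1).$$

By the Sherman–Morrison formula,

$$I+GP=GK=\sum_j\frac{G_jz_jz_j^\top}{\lambda J_j+z_j^\top G_jz_j}.$$

Multiply by $P$ or by $I-P$ and take normalized traces. The errors sum to $o(1)$, by (11) and $\sum_j(1+J_j)^{-1}=O(n)$. We obtain

$$\hat\gamma\,\eta_S=1+\eta_S+o(1),\qquad \hat\gamma\,\eta_D=m-1+o(1),\qquad \hat\gamma:=\frac1n\sum_j\frac1{\lambda J_j+\eta}>0.$$

Taking $r=0$ shows $\Psi(\xi_S,0)\le-\|\xi_S\|^2$, so $\eta_S\le-1$. Since $\eta_S$ and $\eta_D$ are bounded, $\hat\gamma$ stays in a compact subinterval of $(0,1)$. Therefore

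$$\eta_S=-\frac1{1-\hat\gamma}+o(1),\qquad \eta_D=\frac{m-1}{\hat\gamma}+o(1).\tag{12}$$

**Step 3: identifying $\hat\gamma$.** Let $\tilde e_k=\Omega_1e_k$. By Assumption 3.3,

$$\|\tilde e_k-e_k\|^2+\|\tilde e_k\|_J^2=e_k^\top(I-\Omega_1)e_k\to0.$$

Since $\tilde e_k$ is deterministic, $X\tilde e_k=\xi_k+o(1)$. Hence $D(\tilde e_k+L_t\xi_k)=o(1)$. Realign $\tilde e_k+L_t\xi_k$ to obtain $u_k(t)$, which satisfies (i).

Let $\omega(x)=(m-1)B_k/x-A_k/(1-x)$. This function is strictly decreasing on $(0,1)$, and $\gamma\,\omega(\gamma)=-c_k$. As $\xi_k$ is independent of $G$, (12) gives

$$Q_t(u_k(t))=\gamma\Psi(\xi_k)+c_k+o(1)=\gamma\big(\omega(\hat\gamma)-\omega(\gamma)\big)+o(1).\tag{13}$$

By (7), this is at least $-o(1)$, so $\hat\gamma\le\gamma+o(1)$. Then (12) yields $\eta\ge F_1(t)/\gamma-o(1)=\lambda/t-o(1)$. Thus $\hat t=\lambda/\eta$ lies in $[c,t+o(1)]$.

Now compute $\hat\gamma\eta$ in two ways, from (2) and from (12):

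$$F_1(\hat t)=\hat\gamma\eta+o(1)=m-1-\frac{\hat\gamma}{1-\hat\gamma}+o(1).$$

It follows that $\hat t\ge1+c$ and $\gamma(\hat t)=\hat\gamma+o(1)$. Consequently $\lambda(\hat t)=\hat t\eta+o(1)=\lambda(t)+o(1)$. Since $\lambda$ is strictly decreasing on $(1,t_c)$, we conclude that $\hat t\to t$ and $\hat\gamma\to\gamma$.

**Step 4: the equality case.** By (13), $Q_t(u_k(t))=o(1)$. The form $Q_t+o(1)|\cdot|^2$ is bounded and nonnegative on $\ker D$, so Cauchy–Schwarz gives (ii).

Both squares in (7) must also vanish asymptotically at $u=u_k(t)$. Up to $o(1)$, we thus have

$$\|r\|^2=tE\|u\|_J^2,\qquad tF_1\|u\|_J^2=\gamma\|Su\|^2-c_k=\beta(1+\beta)(A_k+\|r\|^2)-c_k.$$

Solving these two equations gives (iii). ∎

## D. Downstream Accuracy with Gaussian Features

### D.1. Proof of Theorem 4.1

On $\ker D$, the norms $|\cdot|$ and $\|\cdot\|_J$ are equivalent and $T$ is bounded. Parts (i) and (ii) of Lemma C.1 say that, for all $u=y+r\in\ker D$,

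$$\gamma\,\big\langle u_k(t),(\lambda(t)-T)u\big\rangle_J+c_k(t)\,y_k=o(\|u\|_J).\tag{14}$$

For $k\ne l$, the columns $\xi_k,\xi_l$ are independent of each other and of the bulk. A bounded bilinear form in them, depending only on the bulk, has mean zero and variance $O(1/n)$. By (i), $u_k(t)$ and $u_l(t')$ are therefore asymptotically orthogonal in both the Euclidean and the $J$ inner product.

**Step 1: features above the threshold.** Suppose $p_0\ge1$, and put $\bar u_k=u_k(t_k)$ for $k\le p_0$. Since $c_k(t_k)=0$, (14) gives $\|(T-\lambda(t_k))\bar u_k\|_J=o(1)$.

Choose $t\in(t_{p_0},t_c)$ with $c_{p_0+1}(t)<0$. If $p_0<p$, any $t$ in this interval works. If $p_0=p$, the gap in Assumption 3.2 provides one. Applying (7) on $\{y_1=\dots=y_{p_0}=0\}$ gives $\Lambda_{p_0+1}\le\lambda(t)+o(1)$. Moreover, $\lambda(t)<\lambda(t_k)$ for all $k\le p_0$.

So each $\bar u_k$ is within $o(1)$ of the span $U_0$ of the top $p_0$ eigenvectors. The projections of the $\bar u_k$ form an asymptotically orthogonal basis of $U_0$. By (i), (iii) and $c_k(t_k)=0$,

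$$\|\bar u_k\|^2=1+\frac{\chi_kA_k}{1-\chi_k}+o(1)=\frac1{R_k^2}+o(1).$$

Hence the Euclidean projection of $\sum_{k\le p}a_ke_k$ onto $U_0$ has squared norm $\sum_{k\le p_0}a_k^2R_k^2+o(1)$.

This proves the theorem if $p_0=p$. Otherwise $t_c<\infty$, and we write $U=U_0\oplus U_1$, with $U_1$ spanned by the remaining eigenvectors. It suffices to show that $U_1$ is asymptotically orthogonal to $U_0$ and to $e_1,\dots,e_p$ in the Euclidean inner product. In Steps 2 and 3, the constants $c,C$ are uniform for $t$ near $t_c$.

**Step 2: the remaining eigenvalues.** Let $\lambda_c=\lambda(t_c)$. Applying (7) at $t_c$ as above gives $\Lambda_{p_0+1}\le\lambda_c+o(1)$.

Conversely, (14), (iii) and orthogonality show that the Rayleigh quotient of $T$ on the span of $u_1(t),\dots,u_p(t)$ is at least $\lambda(t)-C(1-\chi(t))-o(1)$. Letting $t\uparrow t_c$ gives $\Lambda_p\ge\lambda_c-o(1)$. Thus every $u\in U_1$ with $\|u\|_J=1$ satisfies

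$$\|(T-\lambda_c)u\|_J=o(1).\tag{15}$$

**Step 3: the remaining eigenvectors carry no feature.** For such $u$ and $k\le p$, (14), (15) and (iii) give

$$|c_k(t)|\,|y_k|\le C\,\frac{\lambda(t)-\lambda_c}{\sqrt{1-\chi(t)}}+o(1).$$

For $t<t_c$ close to $t_c$, we have $|c_k(t)|\ge c(t_c-t)$, because $c_k'>0$. By (4) and the monotonicity of $\Gamma$,

$$\lambda(t)-\lambda_c\le C(t_c-t)(1-\chi(t)).$$

Hence $|y_k|\le C\sqrt{1-\chi(t)}+o(1)$. Letting $t\uparrow t_c$ gives $y_k=o(1)$.

Since $c_j(t_c)\le0$ for $j>p$, it follows that $Q_{t_c}(u)\le o(1)$. Then (7) gives $\|r\|^2=t_cE(t_c)+o(1)$. This limit is positive because $\chi(t_c)=1$. So $\|u\|$ is bounded below, and $U_1$ is asymptotically orthogonal to $e_1,\dots,e_p$.

**Step 4: they cannot cancel the noise in $U_0$.** We first count the eigenvalues near $\lambda_c$. Let $\Lambda_1^0,\dots,\Lambda_n^0$ be the top eigenvalues of $\|Z_Sr\|^2$ relative to $\|r\|_J^2$ on the bulk vectors in $\ker Z_D$, padded with zeros if needed. Diagonalizing the problem that defines $\Psi(\xi_S,0)$ gives

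$$\frac1n\sum_{i\le n}\frac{\lambda(t)}{\lambda(t)-\Lambda_i^0}=-\eta_S\to1+\beta(t)\le m.$$

All terms are positive by (10). Fix $\varepsilon>0$, and choose $t<t_c$ with $\lambda(t)\le\lambda_c+\varepsilon$. Then at most $C\varepsilon n$ of the $\Lambda_i^0$ exceed $\lambda_c-2\varepsilon$.

By Lemma B.1, the bulk vectors in $\ker D$ can be mapped linearly into $\ker Z_D$ with relative error $o(1)$. The bulk has codimension $o(n)$. So at most $C'\varepsilon n$ eigenvalues of $T$ exceed $\lambda_c-\varepsilon$, where $C'$ does not depend on $\varepsilon$.

Fix $k\le p_0$. Let $T^{(k)}$ be the compression of $T$ to $\ker D\cap\{y_k=0\}$, and let $W$ be the span of its eigenvectors with eigenvalues above $\lambda_c-\varepsilon$. Then $\dim W\le C'\varepsilon n$, and $W$ does not depend on $\xi_k$.

Take $u\in U_1$ with $\|u\|_J=1$. Since $y_k=o(1)$, subtracting a multiple of $\tilde e_k$ and realigning moves $u$ by $o(1)$ into the domain of $T^{(k)}$. By (15), the result is an approximate eigenvector of $T^{(k)}$ with eigenvalue $\lambda_c$. Hence $u$ is within $o(1)$ of $W$.

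Conditionally on the other columns, the Euclidean projection of $L_{t_k}\xi_k$ onto $W$ has expected squared norm $O(\dim W/n)=O(\varepsilon)$. As $\varepsilon$ is arbitrary, $\langle L_{t_k}\xi_k,u\rangle=o(1)$ uniformly in $u$. Together with Step 3, this gives $\langle\bar u_k,u\rangle=o(1)$. Thus $U_1$ is asymptotically orthogonal to $U_0$. ∎

### D.2. Proofs of Corollaries 4.2 and 4.3

We return to finite $n$. By Assumption 3.2, $R_k^2\to1$ if and only if $E(t_k)\to0$. For $t\le t'$, (3) gives

$$F_2(t')\le F_2(t)\le F_2(t')\,F_1(t)^2/F_1(t')^2.$$

Both $F_1(t_0)$ and $F_1(t_k)$ lie between positive constants. So $E(t_k)\to0$ if and only if $E(t_0)\to0$, which proves Corollary 4.2.

For the power law and $t\asymp n^{-\alpha}$, Riemann sums and $d/n\to\infty$ give

$$nF_j(t)\sim t^{-1/\alpha}\int_0^\infty(1+x^\alpha)^{-j}\,dx.$$

In particular, $\kappa$ and $t_k$ are of order $n^{-\alpha}$. Integration by parts gives $F_2/F_1\to1-1/\alpha$, so $E\to\alpha-1$. Thus Assumption 3.4 holds, and substitution in Theorem 4.1 proves Corollary 4.3. ∎

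## E. Catastrophic Overfitting with Sobolev Kernels

We use the notation of Appendix A.1. "With high probability" means with probability tending to one.

### E.1. Memorizing Isolated Examples Is Cheap

**Lemma E.1.** *There are $\varepsilon_n\to0$ such that, with high probability, $\|f\|_{\mathcal H}\le\varepsilon_nn^{s/d}\|f\|_n$ for all $f\in U$.*

*Proof.* Fix $L>1$ and set $h=(L/n)^{1/d}$. Call an example *isolated* if all its views are more than $2h$ from all views of other examples, in Euclidean distance. Each example is isolated with probability at least $(1-CL/n)^{n-1}\ge c_L>0$.

Views of distinct isolated examples are $2h$-separated, so a ball of radius $2h$ meets only boundedly many isolated examples. Adding or removing one example therefore changes their number by $O(1)$. By the Efron–Stein inequality, this number has variance $O(n)$. So with high probability it exceeds $c_Ln/2\ge p$.

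Let $\psi$ be smooth on $\mathbb R^{d+1}$ and supported in the unit ball, with $\psi(0)=1$. For each isolated example $i$, define

$$g_i(x)=1-\prod_{j\le m}\Big(1-\psi\big((x-x_{ij})/h\big)\Big).$$

This function equals one on the views of example $i$ and zero on all other views. The supports are disjoint and have volume $O(h^d)$, and the derivatives of order $k$ are $O(h^{-k})$.

For $f=\sum_ia_ig_i$, we get $\|f\|_{H^k}^2\le C_kh^{d-2k}\|a\|^2$ for every integer $k\ge0$. The Sobolev interpolation inequality extends this to $k=s$. Each such $f$ is aligned, with $\|f\|_n^2=\|a\|^2/n$. Hence

$$\Lambda_p\ge c\,h^{2s-d}/n=c\,L^{2s/d-1}\,n^{-2s/d},$$

where $c$ does not depend on $L$. Since $L$ is arbitrary and $2s>d$, we have $n^{2s/d}\Lambda_p\to\infty$ in probability. Lemma A.1 completes the proof. ∎

### E.2. Aligned Functions Cannot Concentrate on the Sample

The usual comparison of empirical and population norms loses a logarithmic factor in crowded regions. Alignment lets us evaluate each example at either of two views, which removes this loss. This is the "two choices" effect in load balancing (Azar et al., 1999).

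**Lemma E.2.** *With high probability, every aligned $f$ satisfies*

$$\|f\|_n^2\le C\big(\|f\|_{L^2(\mu)}^2+n^{-2s/d}\|f\|_{\mathcal H}^2\big).$$

*Proof.* Partition the sphere into the Voronoi cells of a maximal $n^{-1/d}$-separated set. There are $N\asymp n$ cells, each of volume $\asymp1/n$.

On $\mathbb R^d$, the local Sobolev embedding gives $\sum_I\sup_If^2\le C\|f\|_{H^s}^2$, where $I$ ranges over the unit cubes of a grid. Rescaling and using a finite partition of unity gives

$$\frac1n\sum_{\text{cells }I}\ \sup_If^2\le C\big(\|f\|_{L^2(\mu)}^2+n^{-2s/d}\|f\|_{\mathcal H}^2\big).\tag{16}$$

The first two views of an example both fall in a given set of $k$ cells with probability at most $C(k/n)^2$. Let $b$ be a large constant integer. The probability that this happens for at least $bk$ examples, for some $k$ and some set of $k$ cells, is at most

$$\sum_{1\le k\le n/b}\binom Nk\binom n{bk}\Big(\frac{Ck^2}{n^2}\Big)^{bk}\le\sum_{1\le k\le n/b}\Big[\frac{eN}k\Big(\frac{eCk}{bn}\Big)^b\Big]^k\le\sum_{1\le k\le n/b}\Big(\frac kn\Big)^k\to0.$$

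Outside this event, Hall's theorem assigns each example to a cell containing one of its views, with at most $b$ examples per cell. For aligned $f$, this bounds $\|f\|_n^2$ by $b$ times the left side of (16). ∎

### E.3. Proof of Theorem 5.2

Let $f\in U$ satisfy $\|f\|_{L^2(\mu)}=1$. The two lemmas give $\|f\|_n^2\le C+C\varepsilon_n^2\|f\|_n^2$, so $\|f\|_n=O(1)$. With high probability, every such $f$ therefore lies in the ball $\mathcal B_n\subset\mathcal H$ of radius $C\varepsilon_nn^{s/d}$.

For $s>d/2$, a ball of radius $\varrho$ in $H^s$ has a sup-norm $\varepsilon$-net of log-cardinality at most $C(\varrho/\varepsilon)^{d/s}$ (Edmunds & Triebel, 1996, Section 3.3, applied in local charts). For fixed $\varepsilon>0$, the ball $\mathcal B_n$ thus has a net of size $e^{o(n)}$.

Suppose a net point $g$ has $\Pr(|g(x_1)-g(x_2)|>2\varepsilon)>\varepsilon$. Then $|g(x_{i1})-g(x_{i2})|\le2\varepsilon$ holds for all $i$ with probability at most $e^{-\varepsilon n}$. By a union bound, with high probability every aligned $f\in\mathcal B_n$ satisfies

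$$\Pr\big(|f(x_1)-f(x_2)|>4\varepsilon\big)\le\varepsilon.$$

Let $\nu$ be a median of $f$, so that $|\nu|\le\sqrt2$. Let $\tilde f$ be $f-\nu$ clipped to $[-1,1]$. Since $\tilde f$ has median zero, its mean is at most its standard deviation in absolute value. Assumption 5.1 then gives

$$\mathbb E\tilde f^2\le2\operatorname{Var}\tilde f\le\frac{\mathbb E(\tilde f(x_1)-\tilde f(x_2))^2}{1-\rho}\le\frac{16\varepsilon^2+4\varepsilon}{1-\rho}=:\varepsilon'.$$

In particular, $\mu(|f-\nu|>1)\le\varepsilon'$. As $\phi$ has mean zero,

$$|\mathbb E f\phi|=|\mathbb E(f-\nu)\phi|\le\sqrt{\varepsilon'}+(1+\sqrt2)\sup_{\mu(I)\le\varepsilon'}\|\phi\mathbf 1_I\|_{L^2(\mu)}.$$

The right side does not depend on $f$ or $n$, and it tends to zero with $\varepsilon$. Since $R^2(\phi)$ is the supremum of $(\mathbb Ef\phi)^2$ over $f\in U$ with $\|f\|_{L^2(\mu)}=1$, the theorem follows. ∎
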